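\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent{\it Proof:~}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Minimum Control Time of Quantum Systems with a Definite Drift\\ on $SU(1,1)$ and Other Hermitian Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how the time needed to steer a quantum system decreases as the bound $U$ on its control field grows. The model is a single-input right invariant system $\dot X=(A+uB)X$ on a Hermitian simple Lie group with finite center, such as $SU(1,1)$, $SU(p,q)$ or $Sp(2n,\R)$. We assume the rank condition and that the drift is definite, which on $SU(1,1)$ means elliptic. The time needed to reach all of a fixed compact set with nonempty interior stays of order one if $B$ is elliptic. It is of exact order $U^{-w/(w+2)}\log U$ if $\ad B$ has imaginary spectrum and its largest Jordan block has size $w+1>1$. Otherwise it is $U^{-1+o(1)}$, and of exact order $U^{-1}\log U$ when the eigenvalues of $\ad B$ with largest real part are real and semisimple. This gives the exact order for every controllable single-input system on $SU(1,1)$. For a stable oscillator chain of any fixed length with a tunable spring at one end, the order is $U^{-1/2}\log U$.
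\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

How fast a quantum system can be steered depends on how strong the control field may be. On a compact simple Lie group this dependence saturates: with one input, the control time stays bounded away from zero~\cite{AC}. On a noncompact group it need not saturate.

The purpose of this article is to find the dependence for the system
\begin{equation}\label{sys}
\dot X(t)=[A+u(t)B]X(t),\qquad X(0)=I,\qquad |u(t)|\le U,
\end{equation}
on $SU(1,1)$ and on its multimode analogues.

Wu, Li, Zhang and Tarn~\cite{WLZT} proved that, for independent $A$ and $B$ and unrestricted $u$, system (\ref{sys}) is controllable on $SU(1,1)$ exactly when some $A+u_0B$ is elliptic. They also asserted that it is never strongly controllable, that is, never able to reach every target at every positive time. This last assertion is incorrect. Agrachev, Kazandjian and Pozzoli~\cite{AKP} proved small time controllability on $SL(2,\R)$ for one oscillator with a tunable frequency.

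For several modes, a definite drift and the rank condition give controllability by recurrence~\cite{JS,GSKB}. Squeezing every mode speeds up a class of quadratic Hamiltonians~\cite{ABBCR}. Beauchard and Pozzoli~\cite{BP} recently gave a general sufficient condition for small time controllability, which requires certain quadratic brackets to be realizable with both signs. Time optimal transfers with bounded stiffness have been computed for a single oscillator~\cite{SRL,HSRK}. We know of no earlier result that gives the order in $U$ of the control time on the multimode groups.

Assume that $A$ is definite and that $A,B$ generate the Lie algebra. Let $T(U)$ be the time needed to reach all points of a fixed compact set with nonempty interior. If $\ad B$ has imaginary spectrum and its largest Jordan block has size $w+1>1$, we prove the matching bounds
\begin{equation}\label{law}
c_1\,U^{-w/(w+2)}\log U\le T(U)\le c_2\,U^{-w/(w+2)}\log U
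\end{equation}
for large $U$. If the spectrum is not imaginary, then $T(U)=U^{-1+o(1)}$. In that case we obtain the exact order $U^{-1}\log U$ only when the eigenvalues with largest real part are real and semisimple. The exponent depends on $B$ alone. It does not depend on how many brackets are needed to satisfy the rank condition, whereas for linear systems that number governs the cost of fast controls~\cite{Seidman}.

The main step is Theorem~\ref{amp}. It states that fast \emph{approximate} control of one suitable three-dimensional subgroup gives equally fast \emph{exact} control of the whole group. A qualitative relative, for semigroups that contain a root subgroup, is due to dos Santos and San Martin~\cite{SSM}. We use the cone techniques of Jurdjevic and Kupka~\cite{JK}. The idea of magnifying a small transversal displacement until it yields a new direction comes from homogeneous dynamics~\cite{Margulis,BQ}.

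Section~\ref{sec2} fixes the setting. Section~\ref{sec3} proves the lower and upper bounds, which are collected in Theorem~\ref{main}. Section~\ref{sec4} specializes them to $SU(1,1)$. Section~\ref{sec5} treats oscillator chains and shows that, for several modes, ``definite'' cannot be weakened to ``elliptic''. Section~\ref{sec6} concludes. One construction is deferred to the Appendix.

\section{Preliminaries}\label{sec2}

\subsection{Quantum Control Systems with a Definite Drift}

Let $G$ be a connected simple Lie group with finite center and Lie algebra $\g$. An element $Z\in\g$ is \emph{elliptic} if $e^{\R Z}$ is relatively compact, and \emph{hyperbolic} if $\ad Z$ is diagonalizable over $\R$.

\medskip
\noindent{\bf Definition~1:} An element of $\g$ is \emph{definite} if it is an interior point of a closed convex $\Ad(G)$-invariant cone $\cC$ that contains no line.
\medskip

Such cones exist exactly when $\g$ is of Hermitian type~\cite{Vinberg}. These algebras are $su(p,q)$, $sp(2n,\R)$, $so^*(2n)$ and $so(2,n)$, whenever simple and noncompact, and two exceptional ones. In $sp(2n,\R)$ the definite elements are the positive or negative definite quadratic Hamiltonians of $n$ bosonic modes. In $su(1,1)$ they are the nonzero elliptic elements.

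For $P\in\cC$ the set
\[
[0,P]_{\cC}=\cC\cap(P-\cC)
\]
is compact, and it is invariant under the stabilizer of $P$. If $P$ is definite, this set has interior points. Hence definite elements are elliptic.

Throughout Section~\ref{sec3} and the Appendix we assume:
\begin{quote}
{\bf (H)} $A$ and $B$ generate $\g$, and $A+u_0B$ is definite for some $u_0\in\R$.
\end{quote}
Shifting the control changes $U$ by at most $|u_0|$, which affects none of our estimates. We therefore take $A\in\operatorname{int}\cC$. We write
\[
B=B_e+B_h+B_n
\]
for the Jordan decomposition into commuting elliptic, hyperbolic and nilpotent parts.

Let $(\cdot,\cdot)$ be the negative of the Killing form. Let $\theta$ be a Cartan involution, with decomposition $\g=\mathfrak k\oplus\mathfrak p$ and maximal compact subgroup $K$. In the Hermitian case $\theta$ is inner, so $\theta\cC=\cC$. Put $|Z|^2=(Z,\theta Z)$ and $\|g\|=\|\Ad g\|=\|\Ad g^{-1}\|$. Errors are measured in the corresponding left invariant distance $\dist$. A change of $\theta$ alters these quantities by bounded factors, so we may adapt $\theta$ to each argument.

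A \emph{triple} is a list $(x,d,x')$ of nonzero elements with $[d,x]=2x$, $[d,x']=-2x'$ and $[x,x']=d$. For any triple one can choose $\theta$ with $\theta x=-x'$ and $\theta d=-d$. Connected semisimple subgroups of $G$ are closed and have finite center. See~\cite{Knapp,CM} for this structure theory.

\subsection{Control Time and the Reachable Sets}

Let $T(g;U)\in[0,\infty]$ be the infimum of the times at which (\ref{sys}) reaches $g$. Right invariance gives $T(gg';U)\le T(g;U)+T(g';U)$. Our lower bounds hold for measurable controls, and our upper bounds use piecewise constant ones.

\medskip
\noindent{\bf Definition~2:} Fix a compact set $\mathcal D\subset G$ with nonempty interior. The \emph{control time} is
\[
T(U)=\sup_{g\in\mathcal D}T(g;U).
\]
Let $R(t)$ be the set reached at time $t$ when no amplitude bound is prescribed. As in~\cite{WLZT}, the system is \emph{strongly controllable} if $R(t)=G$ for all $t>0$.
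\medskip

Constants may depend on $G,A,B,\mathcal D$, but not on $U$. We write $f\asymp f'$ if $f/f'$ lies between two positive constants for large $U$. Two standard facts will be used~\cite{JS,JK,Jurdjevic}.

\begin{itemize}
\item[(F1)] Let $S\ni I$ be a closed subsemigroup of a Lie group. Then $W(S)=\{Z: e^{tZ}\in S\text{ for all }t\ge0\}$ is a closed convex cone. It is invariant under $\Ad g$ whenever $g^{\pm1}\in S$. If $Z\in W(S)$ and $e^{\R Z}$ is relatively compact, then $-Z\in W(S)$.

\item[(F2)] Let a family $\mathcal F$ generate the Lie algebra of a connected group $L$ of dimension $n$. Then some map $(t_1,\dots,t_n)\mapsto e^{t_1Z_1}\cdots e^{t_nZ_n}$, with $Z_i\in\mathcal F$, has invertible differential at a point with positive coordinates. Consequently, if the semigroup generated by the $e^{tZ}$ ($t\ge0$, $Z\in\mathcal F$) is dense, it equals $L$. Each compact subset of $L$ is then covered by products with boundedly many factors, bounded times, and generators from a finite subset of $\mathcal F$.
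\end{itemize}

\section{Control Time}\label{sec3}

\subsection{Properties of the Invariant Cone}

Let $D\ne0$ be hyperbolic, and choose $\theta$ with $\theta D=-D$. Let $\lambda$ be the largest eigenvalue of $\ad D$, and let $\g_\pm$ be the eigenspaces for $\pm\lambda$. Both are abelian. Let $\cC_\pm$ be the interior of $\cC\cap\g_\pm$ in $\g_\pm$.

The spaces $\g_\pm$ generate the subalgebra $\mathfrak j=\g_-+[\g_-,\g_+]+\g_+$. It is $\theta$-stable, hence reductive in $\g$. Being generated by nilpotent elements, it is semisimple. Let $J$ be its connected subgroup.

\begin{lemma}\label{cone}
The components $A_\pm$ of $A$ in $\g_\pm$ lie in $\cC_\pm$. For all $x\in\cC_+$ and $y\in\cC_-$ the following hold.
\begin{itemize}
\item[i)] The stabilizer of $x+y$ in $J$ is compact.
\item[ii)] The algebra $\mathfrak l$ generated by $x,y$ is semisimple. It contains a triple $(x,d,x')$ with $x'\in\g_-$.
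\item[iii)] The elements $e^{tx},e^{ty}$ with $t\ge0$ generate the connected subgroup of $\mathfrak l$ as a semigroup.
\end{itemize}
\end{lemma}

\pf The projection onto $\g_\pm$ is the limit of $e^{-\lambda t}\Ad(e^{\pm tD})$ as $t\to\infty$. It is an open map onto $\g_\pm$ and sends $\cC$ into $\cC$. Hence $A_\pm\in\cC_\pm$.

i) The compact set $[0,x+y]_{\cC}$ contains a neighborhood of $x/2$ in $\g_+$ and a neighborhood of $y/2$ in $\g_-$. So the stabilizer acts boundedly on $\g_\pm$, and therefore on $\mathfrak j$. Since $J$ has finite center, the stabilizer is compact.

ii) Suppose that $\mathfrak l$ is not semisimple. The last nonzero term $\mathfrak a$ of the derived series of its radical is an abelian ideal, invariant under $\ad D$. For $Z\in\mathfrak a$ the line $\Ad(e^{tZ})x=x+t[Z,x]$ lies in $\cC$, so $[Z,x]=0$. Likewise $[Z,y]=0$. Thus $\mathfrak a$ is central in $\mathfrak l$, and by i) its elements are elliptic.

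Eigenvectors of $\ad D$ with nonzero eigenvalue are nilpotent, so $\mathfrak a$ has weight zero. Since $\mathfrak l=\R x+\R y+[\mathfrak l,\mathfrak l]$, it follows that $\mathfrak a\subset[\mathfrak l,\mathfrak l]$. The center of $\mathfrak l$ is orthogonal to $[\mathfrak l,\mathfrak l]$. So $(Z,Z)=0$ on $\mathfrak a$, which is impossible for a nonzero elliptic element. The triple comes from the graded Jacobson--Morozov theorem in $\mathfrak l$.

iii) By i), $x+y$ is elliptic. By (F1), the cone of the closure of the semigroup contains $-(x+y)$, and hence $-x$ and $-y$. Now apply (F2).\eop

\begin{lemma}\label{reverse}
Let $(x,d,x')$ be a triple with $x\in\cC$, and let $\Sigma$ be its connected subgroup. Let $S\supset\Sigma$ be a closed subsemigroup of $G$. If $v\in W(S)$ is an eigenvector of $\ad d$ with nonzero eigenvalue, then $-v\in W(S)$.
\end{lemma}

\pf Choose $\theta$ with $\theta x=-x'$, and put $P=x+\theta x\in\mathfrak k$. Let $Y\in\mathfrak p$ commute with $P$. The orbits of $x$ and $\theta x$ under $\Ad(e^{\R Y})$ stay in $[0,P]_{\cC}$. As $\ad Y$ is symmetric, $Y$ commutes with $x$ and $\theta x$, hence with $d$. Since $v\in[d,\g]$, we get $(Y,v)=0$.

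The element $\bar v=\int_0^{2\pi}\Ad(e^{tP})v\,dt$ lies in $W(S)$, commutes with $P$, and is orthogonal to every such $Y$. Its $\mathfrak p$-component is itself such a $Y$, so $\bar v\in\mathfrak k$. By (F1), $-\bar v\in W(S)$. Therefore
\[
-\int_0^{\delta}\Ad(e^{tP})v\,dt=-\bar v+\int_\delta^{2\pi}\Ad(e^{tP})v\,dt\in W(S).
\]
Divide by $\delta$ and let $\delta\to0$.\eop

\subsection{Lower Bounds}

We shall use two changes of variables. The first is the interaction picture
\begin{equation}\label{inter}
X(t)=e^{r(t)B}Y(t),\qquad r(t)=\int_0^tu,\qquad \dot Y=[\Ad(e^{-rB})A]\,Y .
\end{equation}

The second applies when $B_h=0$ and $B_n\ne0$. Choose a triple $(B_n,h,f)$ in the reductive centralizer of $B_e$. Let $w$ be the largest eigenvalue of $\ad h$, so that the largest Jordan block of $\ad B$ has size $w+1$. Take $D=h$ in Lemma~\ref{cone}. For $\rho\ge1$ put $Q=\exp(\frac12h\log\rho)$. Then
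\begin{equation}\label{scale}
\Ad(Q^{-1})(A+uB)=\rho^{w/2}\big[A_\rho+\tilde u\,(\rho B_e+B_n)\big],
\qquad u=\rho^{(w+2)/2}\tilde u,
\end{equation}
where $A_\rho=A_-+O(\rho^{-1/2})$.

\begin{theorem}\label{lower}
There are $g\in\mathcal D$ and $c>0$ such that, for large $U$:
\begin{itemize}
\item[i)] $T(g;U)\ge c$ if $B$ is elliptic;
\item[ii)] $T(g;U)\ge c\,U^{-w/(w+2)}\log U$ if $B_h=0$ and $B_n\ne0$;
\item[iii)] $T(g;U)\ge c\,U^{-1}\log U$ if $B_h\ne0$.
\end{itemize}
\end{theorem}

\pf For i) and iii), choose $g\in\mathcal D$ at a distance $\delta>0$ from the closure of the abelian group $e^{\R B}$. If $X(t)=g$, then (\ref{inter}) gives
\[
\delta\le\dist(Y(t),I)\le\int_0^t|\Ad(e^{-r(s)B})A|\,ds .
\]
For elliptic $B$ the integrand is bounded, which proves i). In general $|r|\le Ut$, so $\delta\le t|A|e^{\|\ad B\|Ut}$. Either $t\ge U^{-1/2}$, or $e^{\|\ad B\|Ut}\ge\delta U^{1/2}/|A|$. Both alternatives give iii).

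For ii), put $\rho=U^{2/(w+2)}$, so that $|\tilde u|\le1$. Use a norm on $\g$ for which $\ad B_e$ is skew-symmetric. Then (\ref{scale}) and Gronwall's inequality give
\[
\|Q^{-1}X(t)Q\|\le c'\exp(c'\rho^{w/2}t).
\]
Since $\g$ is simple, some $g\in\mathcal D$ does not preserve $\g_+$. Then $\Ad g$ has a nonzero block from weight $w$ to a weight $j<w$. Conjugation by $Q^{-1}$ multiplies this block by $\rho^{(w-j)/2}\ge\rho^{1/2}$. Hence $X(t)=g$ forces $\rho^{w/2}t\ge c''\log\rho$.\eop

\subsection{From One Subgroup to the Whole Group}

\begin{lemma}\label{seed}
There is $m>0$ such that, for all small $\delta>0$, some ball of radius $\delta^m$ centered within $O(\delta)$ of $I$ is reached in time $O(\delta)$ with $|u|\le1$.
\end{lemma}

\pf Let $\Phi$ be the map in (F2) for $\mathcal F=\{A,A+B\}$. Its Jacobian determinant is analytic and not identically zero. So there are a vector $t^0$ with positive entries and an integer $l\ge0$ such that the determinant at $\delta t^0$ has modulus at least $c\delta^l$. The first and second derivatives of $\Phi$ are bounded near $0$. By the quantitative inverse function theorem, the ball of radius $c'\delta^{l+1}$ about $\delta t^0$ is mapped onto a set containing the ball of radius $c''\delta^{2l+1}$ about $\Phi(\delta t^0)$. For small $c'$, the first ball lies in the positive orthant.\eop

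Since $T(U)$ is nonincreasing, it suffices to prove upper bounds for integers $U=k$. From now on, limits and the symbols $O$ and $o$ in the variable $k$ are taken along a fixed nonprincipal ultrafilter. Thus every bounded sequence converges. An estimate $T(k)=O(t_k)$ that holds along every such ultrafilter holds in the usual sense.

Given $Q_k\in G$, we say that $g$ is reached \emph{in the frame} $Q_k$ if $Q_kgQ_k^{-1}$ is reached with $|u|\le k$.

\begin{theorem}\label{amp}
Let $\Sigma$ be the connected subgroup of a triple $(x,d,x')$ with $x\in\cC$. Let $\|Q_k\|\le k^{O(1)}$ and $t_k\ge1/k$. Assume that for some $\alpha>0$:
\begin{quote}
$(\ast)$ every $g\in\Sigma$ with $\|g\|\le k^\alpha$ is reached in the frame $Q_k$ with error $O(k^{-\alpha})$ in time $O(t_k)$, uniformly in $g$.
\end{quote}
Then $T(k)=O(t_k)$.
\end{theorem}

\pf Put $\tau_k(g)=T(Q_kgQ_k^{-1};k)/t_k$. Suppose that the conclusion fails. Then there are $X_k\in Q_k^{-1}\mathcal DQ_k$ and real numbers $\omega_k\to\infty$ with $\tau_k(X_k)\ge\omega_k$. Call a sequence $g_k$ \emph{cheap} if $\tau_k(g_k)=o(\omega_k)$. A product of a fixed number of cheap sequences is cheap. We shall show that $X_k$ is cheap, which is a contradiction.

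Let $S$ be the semigroup of limits of cheap sequences. It is closed, because it is the zero set of the $1$-Lipschitz function
\[
g\mapsto\lim_k\,\inf_{g'}\,[\dist(g,g')+\tau_k(g')/\omega_k].
\]
By $(\ast)$ it contains $\Sigma$.

Take $\theta$ with $\theta d=-d$. Let $\mathfrak n$ and $\mathfrak q$ be the sums of the eigenspaces of $\ad d$ with positive and with nonpositive eigenvalues, respectively. The subspace
\[
V=\mathfrak n\cap W(S)\cap(-W(S))
\]
is invariant under $\ad d$. Choose an invariant complement $\mathfrak m$ of $V$ in $\mathfrak n$.

Let $\nu$ be the largest eigenvalue of $\ad d$, and fix $\varepsilon>0$ with $(\nu+1)\varepsilon<\alpha$. For $|t|\le\varepsilon\log k$, assumption $(\ast)$ supplies elements
\[
a_k(t)=e^{td}\exp(O(k^{-\alpha})),\qquad \tau_k(a_k(t))=O(1).
\]
Put $q_k=a_k(-\varepsilon\log k)$.

\medskip
\emph{Step 1. For every cheap $g_k\to I$ there is a cheap $f_k$ such that}
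\begin{equation}\label{corr}
f_kg_k=e^{v_k}e^{z_k}\exp(O(k^{-\alpha})),\qquad v_k\in\mathfrak m,\quad z_k\in\mathfrak q,\quad v_k,z_k\to0 .
\end{equation}

Take a basis $v^i$ of $V$ with $[d,v^i]=j_iv^i$. Choose cheap sequences $n^i_k\to e^{v^i}$ and $\hat n^i_k\to e^{-v^i}$. The maps
\[
F_k(s)=\prod_i n^i_k\,e^{s_id}\,\hat n^i_k\,e^{-s_id}
\]
converge in $C^1$ near $s=0$ to $\prod_i\exp((1-e^{j_is_i})v^i)$.

Every element near $I$ is uniquely $e^ve^z$ with small $v\in\mathfrak n$ and $z\in\mathfrak q$. Consider the $V$-component of $v$ for the element $F_k(s)g_k$. As a function of $s$, it converges in $C^1$ to a map that vanishes at $0$ and has invertible differential there. So it vanishes at some $s(k)\to0$. In $F_k(s(k))$, replace each $e^{\pm s_id}$ by $a_k(\pm s_i)$, and call the result $f_k$. All factors are bounded, so (\ref{corr}) follows.

\medskip
\emph{Step 2. For every cheap $g_k\to I$ there is a cheap $p_k$ with $p_kg_kq_k\to I$.}

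Let $0\le t\le\varepsilon\log k$. Conjugation by $e^{td}$ does not expand $\mathfrak q$, and it turns an error $O(k^{-\alpha})$ into $O(k^{\nu\varepsilon-\alpha})$. Hence, uniformly in $t$,
\begin{equation}\label{blow}
a_k(t)f_kg_k\,a_k(-t)=\exp(o(1))\,\exp\big(\Ad(e^{td})v_k\big)\,\exp(o(1)).
\end{equation}
We claim that $\Ad(e^{td})v_k\to0$ for $t=\varepsilon\log k$.

If not, then since $v_k\to0$, we can choose $t=t(k)$ so that this vector has a fixed positive norm. The left side of (\ref{blow}) is cheap. So $e^v\in S$ for some nonzero $v\in\mathfrak m$. Let $v'\in\mathfrak m$ be the nonzero component of $v$ of lowest weight, and let $j>0$ be that weight. For $s\ge0$,
\[
e^{sv'}=\lim_{t\to\infty}\big(e^{-td}e^ve^{td}\big)^{\lfloor se^{jt}\rfloor}\in S .
\]
Lemma~\ref{reverse} gives $v'\in V\cap\mathfrak m=0$, a contradiction. The claim follows, and we take $p_k=a_k(\varepsilon\log k)f_k$.

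\medskip
\emph{Step 3. $S=G$.}

Apply Lemma~\ref{seed} with $\delta$ a sufficiently large negative power of $k$. We obtain $b_k\to I$ and $M>0$ such that $\tau_k(b_ke^Z)=O(1)$ uniformly for $|Z|\le k^{-M}$. Fix an integer $N>M/\varepsilon$. Applying Step 2 successively $N$ times, starting from $b_k$, gives a cheap $p_k$ with
\[
y_k:=p_kb_kq_k^N\to I .
\]

The operator $\Ad q_k$ differs by $O(k^{\nu\varepsilon-\alpha})=o(k^{-\varepsilon})$ from the symmetric operator $\Ad(e^{-\varepsilon d\log k})$. The eigenvalues of the latter are at least $1$ on $\mathfrak q$ and at most $k^{-\varepsilon}$ on $\mathfrak n$. Let $\Pi_k$ be the spectral projection of $\Ad q_k$ for the disk of radius $1/2$. Integrating the resolvent over the boundary circle shows that $\Pi_k$ tends to the projection onto $\mathfrak n$, and that $\|\Ad(q_k)\Pi_k\|\le2k^{-\varepsilon}$. Hence $\|\Ad(q_k^N)\Pi_k\|=o(k^{-M})$.

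For fixed $Z\in\mathfrak n$, the elements
\begin{equation}\label{family}
y_k\exp(s\Pi_kZ)=p_k\cdot b_k\exp\big(s\Ad(q_k^N)\Pi_kZ\big)\cdot q_k^N
\end{equation}
are therefore cheap, uniformly for $|s|\le1$. Thus $S\supset e^{\mathfrak n}$. Conjugating by an element of $\Sigma$ that sends $d$ to $-d$ gives $S\supset e^{\theta\mathfrak n}$. The algebra generated by $\mathfrak n$ and $\theta\mathfrak n$ is a nonzero ideal, so $S=G$.

\medskip
\emph{Step 4. Every sequence with norm $k^{O(1)}$ is cheap.}

Fix a nonzero $Z\in\mathfrak n$, and elements $g^i\in G$ for which the $\Ad(g^i)Z$ form a basis of $\g$. Choose cheap sequences $g^i_k\to g^i$ and $\hat g^i_k\to(g^i)^{-1}$. By (\ref{family}), the maps
\[
s\mapsto\prod_i g^i_k\,y_k\exp(s_i\Pi_kZ)\,\hat g^i_k,\qquad |s_i|\le1,
\]
have uniformly cheap values. They converge in $C^1$ to a map that is a local diffeomorphism at $0$. So their images contain a fixed neighborhood of $I$, and every sequence tending to $I$ is cheap. Together with $S=G$, this shows that every bounded sequence is cheap.

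Correcting $a_k(t)$ by a bounded sequence shows that $e^{t(k)d}$ is cheap for $|t(k)|\le\varepsilon\log k$. Taking products extends this to $t(k)=O(\log k)$.

Finally, let $\mathfrak a$ be a maximal abelian subspace of $\mathfrak p$ containing $d$. The Weyl group acts irreducibly on $\mathfrak a$, so the $K$-conjugates of $d$ in $\mathfrak a$ span it. By the decomposition $G=Ke^{\mathfrak a}K$, a sequence with norm $k^{O(1)}$ is a product of a fixed number of bounded sequences and sequences $e^{t(k)d}$ with $t(k)=O(\log k)$. In particular $X_k$ is cheap.\eop

\noindent{\bf Remark:} Suppose that, for some $\beta>0$, the elements of each compact subset of $\Sigma$ are reached in the frame with error $O(k^{-\beta})$ in time $O(s_k)$, uniformly. Then $(\ast)$ holds with $t_k=s_k\log k$ and $\alpha=\beta/3$. Indeed, by the Cartan decomposition of $\Sigma$, an element of norm at most $k^\alpha$ is a product of $O(\log k)$ elements of a fixed compact set, with all partial products of norm $O(k^\alpha)$. The total error is $O(k^{\alpha-\beta}\log k)$.

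\subsection{Upper Bounds}

It remains to construct $\Sigma$ and the frames.

\begin{theorem}\label{upperN}
If $B_h=0$ and $B_n\ne0$, then $T(U)=O(U^{-w/(w+2)}\log U)$.
\end{theorem}

\pf We use the notation of (\ref{scale}). Let $y$ be the average of $A_-$ over the compact closure of $\Ad(e^{\R B_e})$. Then $y\in\cC_-$ and $[B_e,y]=0$. On $\g_-$, the limit of $t^{-w}\Ad(e^{tB_n})$ as $t\to\infty$ is the isomorphism $(\ad B_n)^w/w!$ onto $\g_+$. It maps $\cC\cap\g_-$ into $\cC$. So it sends $y$ to an element $x\in\cC_+$. Let $\Sigma$ belong to the triple given by Lemma~\ref{cone}.

Let $L\subset G\times\R$ be the connected Lie subgroup generated by $(y,0)$ and $(B_n,1)$. Consider on $L$ the family of generators $(y+\tilde uB_n,\tilde u)$ with $\tilde u\ne0$. By (F1), the cone of the closure of its semigroup contains $\pm(B_n,1)$, then $(y,0)$, and then $(x,0)$. By Lemma~\ref{cone}\,iii) it contains $(-y,0)$. The semigroup is therefore dense in $L$.

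By (F2), every $g$ in a given compact subset of $\Sigma$ can be written as
\begin{equation}\label{word}
g=\prod_i\exp\big(s_i(y+\tilde u_iB_n)\big),\qquad s_i\ge0,\qquad\sum_is_i\tilde u_i=0 .
\end{equation}
The number of factors and the $s_i$ are bounded, and the $\tilde u_i$ lie in a finite set of nonzero numbers. Choose this finite set for a compact set that generates $\Sigma$ as a semigroup; it then serves for all compact subsets. Define $\rho$ by $\rho^{(w+2)/2}\max|\tilde u_i|=k$, and take $Q_k=Q$.

For fixed $\tilde u\ne0$, the function $s\mapsto\Ad(e^{-s\tilde u\rho B_e})A_\rho-y$ is bounded. Its primitive is $O(\rho^{-1/2})$ on bounded intervals, because $A_--y$ lies in the range of $\ad B_e$. Integration by parts gives
\[
\exp\big(s[A_\rho+\tilde u(\rho B_e+B_n)]\big)
=e^{s\tilde u\rho B_e}\exp\big(s(y+\tilde uB_n)\big)\exp(O(\rho^{-1/2})).
\]
Apply the controls of (\ref{word}) to the rescaled system (\ref{scale}). The factors $e^{s_i\tilde u_i\rho B_e}$ are bounded and commute with $y$ and $B_n$. They cancel because $\sum s_i\tilde u_i=0$. Hence $g$ is reached in the frame with error $O(\rho^{-1/2})$, in time $O(\rho^{-w/2})=O(k^{-w/(w+2)})$. The Remark and Theorem~\ref{amp} finish the proof.\eop

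\begin{theorem}\label{upperH}
If $B_h\ne0$, then $T(U)=O(U^{-1+\kappa})$ for every $\kappa>0$. If in addition the eigenvalues of $\ad B$ with largest real part are real and semisimple, then $T(U)=O(U^{-1}\log U)$.
\end{theorem}

\pf Take $D=B_h$ in Lemma~\ref{cone}. Apply $u=\mp k$ for a time $s/k$, and then $u=\pm k$ for the same time. This pulse pair is a finite amplitude version of the conjugations in~\cite{JK,ABBCR}. We claim that there is $\beta\in(0,1)$ such that, whenever $1\le e^{\lambda s}\le k^{1+\beta}$, the pair produces
\begin{equation}\label{pulse}
\exp(z_\pm(s))\exp(O(k^{-\beta})),\qquad
z_\pm(s)=\frac2k\int_0^s\Ad(e^{\pm rB})A_\pm\,dr .
\end{equation}

To see this, replace $A$ by $A_\pm$ in (\ref{inter}). Since $\g_\pm$ is abelian, the resulting solution $Y_0$ ends at $\exp(z_\pm(s))$. Since $(\ad Z)^3=0$ for $Z\in\g_\pm$, we have $\|Y_0\|\le k^{2\beta+o(1)}$ throughout. Let $\lambda'\in[0,\lambda)$ be the second largest eigenvalue of $\ad B_h$. The norm of the omitted part of the generator has integral at most $k^{-1+(1+\beta)\lambda'/\lambda+o(1)}$. By variation of constants, the error is at most the product of these two bounds. This is $O(k^{-\beta})$ for small $\beta$, which proves the claim.

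Under the additional assumption, $\ad B=\pm\lambda$ on $\g_\pm$. Then $z_\pm(s)=2(e^{\lambda s}-1)A_\pm/(\lambda k)$. So each $e^{tA_\pm}$ with $0\le t\le k^{\beta/2}$ is reached with error $O(k^{-\beta})$ in time $O(k^{-1}\log k)$.

Apply Lemma~\ref{cone} to $x=A_+$ and $y=A_-$, and let $\Sigma$ belong to the resulting triple. By (F2), the elements of a compact subset of $\Sigma$ are products of boundedly many factors $e^{tA_\pm}$ with bounded $t\ge0$. Choose $\sigma\in\Sigma$ with $\Ad(\sigma)d=-d$. As $D-\lambda d/2$ centralizes $\Sigma$,
\[
e^{td}=\big(e^{tD/\lambda}\sigma e^{-tD/\lambda}\big)\sigma^{-1}.
\]
The conjugation multiplies the parameters in a product for $\sigma$ by $e^{\pm t}$. So, by the Cartan decomposition, every $g\in\Sigma$ with $\|g\|\le k^\alpha$ is a product of boundedly many factors with parameters $O(k^\alpha)$. It is reached with error $O(k^{c\alpha-\beta})$, where $c$ does not depend on $\alpha$. For small $\alpha$, this is $(\ast)$ with $Q_k=I$ and $t_k=k^{-1}\log k$.

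Without the additional assumption, the direction of $z_\pm(s)$ changes with $s$. The Appendix verifies $(\ast)$ in this case with $t_k=k^{\kappa-1}\log k$, for every $\kappa\in(0,\beta)$. Theorem~\ref{amp} then gives both statements.\eop

If $B$ is elliptic, we use only the controls $0,\pm1$. Since $A$ is elliptic, (F1) shows that their semigroup is dense, and (F2) gives $T(1)<\infty$. With Theorems~\ref{lower}, \ref{upperN} and~\ref{upperH}, this proves the main result.

\begin{theorem}\label{main}
Let $G$ be a connected simple Lie group with finite center, let $A,B$ satisfy {\rm(H)}, and let $\mathcal D\subset G$ be compact with nonempty interior. As $U\to\infty$:
\begin{itemize}
\item[i)] If $B$ is elliptic, then $T(U)\asymp1$.
\item[ii)] If $\ad B$ has imaginary spectrum and its largest Jordan block has size $w+1>1$, then $T(U)\asymp U^{-w/(w+2)}\log U$.
\item[iii)] Otherwise $c\,U^{-1}\log U\le T(U)\le U^{-1+o(1)}$. If the eigenvalues of $\ad B$ with largest real part are real and semisimple, then $T(U)\asymp U^{-1}\log U$.
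\end{itemize}
\end{theorem}

\begin{corollary}\label{strong}
Under {\rm(H)}, the system is strongly controllable if and only if $B$ is not elliptic.
\end{corollary}

\pf Necessity is Theorem~\ref{lower}\,i). If $B$ is not elliptic, Theorem~\ref{main} shows that every target is reached in arbitrarily short time. It remains to show that $I\in R(t)$ for all $t>0$.

Since $\g=[\g,\g]$, the elements $(A,1)$ and $(B,0)$ generate $\g\oplus\R$. By (F2) and analyticity, there are intervals $E\subset(0,\infty)$, contained in arbitrarily small neighborhoods of $0$, and elements $g_E$ with $g_E\in R(t)$ for all $t\in E$. Follow these trajectories by a fast transfer from $g_E$ to $I$. We see that the additive semigroup $\{t>0:I\in R(t)\}$ contains an interval in every neighborhood of $0$. Hence it equals $(0,\infty)$.\eop

\section{Systems on $SU(1,1)$, $SO(2,1)$ and $SL(2,\R)$}\label{sec4}

Let system (\ref{sys}), with unrestricted $u$, be controllable on $SU(1,1)$. Then $A,B$ generate $su(1,1)$, and by the main theorem of~\cite{WLZT} some $A+u_0B$ is elliptic and nonzero. So (H) holds for \emph{every} controllable single-input system on this group.

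In the notation of~\cite{WLZT}, the type of $B$ is the sign of $\langle B,B^\dag\rangle=2\operatorname{Tr}B^2$. A parabolic $B$ has $w=2$, and a hyperbolic $B$ satisfies the additional condition in Theorem~\ref{main}\,iii). We obtain the following table.

\begin{center}
\begin{tabular}{c|c|c}
\multicolumn{3}{c}{Table~I. Controllable single-input systems on $SU(1,1)$.}\\
\hline\hline
Control term & Order of $T(U)$ & Strongly controllable\\\hline
$\langle B,B^\dag\rangle<0$ & $1$ & No\\
$\langle B,B^\dag\rangle=0$ & $U^{-1/2}\log U$ & Yes\\
$\langle B,B^\dag\rangle>0$ & $U^{-1}\log U$ & Yes\\
\hline\hline
\end{tabular}
\end{center}

Since (H) concerns only the Lie algebra, the same orders hold for the corresponding systems on $SL(2,\R)$ and on the identity component of $SO(2,1)$.

The last two rows correct the assertion in Section~III\,B of~\cite{WLZT} that strong controllability never occurs. The argument there lets the duration tend to zero in each factor of a product separately. This is not valid when the pulse areas are unbounded, as (\ref{pulse}) shows. The Hamiltonian $\omega_0K_z+u(t)K_x$ of Example~1 in~\cite{WLZT}, with $\omega_0\ne0$, belongs to the last row.

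\section{Examples}\label{sec5}

\noindent{\bf Example~1:} Consider a chain of $n$ oscillators with one tunable spring,
\[
H(t)=H_0+\tfrac12u(t)q_1^2,\qquad H_0=\tfrac12\big(|p|^2+q^{T}\Lambda q\big).
\]
Here $\Lambda$ is positive definite and tridiagonal, with $\Lambda_{j,j+1}\ne0$ for all $j<n$. The drift is definite.

To check the rank condition, suppose that the generated algebra contains $q_j^2$ and, if $j>1$, also $q_{j-1}q_j$. The bracket of $q_j^2$ with $H_0$ gives $q_jp_j$. Splitting $H_0$ into eigenvectors of $\ad(q_jp_j)$ gives $p_j^2$ and, if $j<n$, also $q_jq_{j+1}$. Their brackets give $p_jq_{j+1}$ and then $q_{j+1}^2$. By induction we obtain all one-mode terms and all nearest neighbor couplings. These generate $sp(2n,\R)$.

The control matrix satisfies $B^2=0$, so $w=2$. Therefore
\[
T(U)\asymp\frac{\log U}{\sqrt U}\qquad\text{for every fixed }n.
\]
The length of the chain affects only the constants, although the targets may act on its far end.

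More generally, let $A,B\in sp(2n,\R)$ satisfy (H). Suppose that $B$ has imaginary spectrum and that its largest Jordan block on $\mathbb C^{2n}$ has size $m\ge2$. Then $w=2m-2$, and $T(U)\asymp U^{-1+1/m}\log U$.

\medskip
\noindent{\bf Example~2:} For $n\ge2$, definiteness cannot be replaced by ellipticity. Let $H_0$ be any indefinite quadratic Hamiltonian on $\R^{2n}$. There are symplectic coordinates $(q,p,\zeta)$, with $\zeta=(q_2,p_2,\dots,q_n,p_n)$, in which
\[
H_0=\tfrac12(ap^2-bq^2)+\gamma qp+(\text{terms containing }\zeta),\qquad a,b>0 .
\]
Take the non-elliptic control Hamiltonian
\[
H_1=\mu qp+\sum_{j\ge2}\nu_j(q_j^2+p_j^2),\qquad\mu\ne0 .
\]
Its flow conserves $qp$ and $|\zeta|^2$. We use a time dependent version of the monotone quantity of~\cite{WLZT}, namely $F=qp+Mt|\zeta|^2$. For $0\le t\le1/M$ and every control,
\[
\dot F\ge ap^2+bq^2+M|\zeta|^2-c|\zeta|\,(|q|+|p|+|\zeta|),
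\]
where $c$ does not depend on $M$. For large $M$ the right side is positive away from the origin. If $X(t)=I$, then a nonzero solution starting with $\zeta=0$ would have $F(t)=F(0)$. Hence $I\notin R(t)$ for $0<t\le1/M$, and the system is not strongly controllable.

The rank condition can hold at the same time. The Hamiltonians $H_1$ form an open subset of a Cartan subalgebra, and the coordinates may be perturbed. So the possible control terms contain an open subset of $sp(2n,\R)$. Every nonzero element of a complex simple Lie algebra belongs to a generating pair~\cite{Ionescu}. Hence the elements that generate $sp(2n,\R)$ together with $H_0$ form a nonempty Zariski open set, which meets this open subset.

For the elliptic drift $H_0=q_1^2+p_1^2-2(q_2^2+p_2^2)$, the resulting system is controllable by (F1) and (F2). It has a non-elliptic control term and is not strongly controllable. By Table~I, this cannot happen on $SU(1,1)$.

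\section{Conclusion}\label{sec6}

For single-input systems with a definite drift that satisfy the rank condition on a Hermitian simple Lie group with finite center, the Jordan form of the control term fixes the power of $U$ in the control time. The upper and lower bounds agree up to constants, except when $\ad B$ has eigenvalues off the imaginary axis and one of those with largest real part is non-real or not semisimple. In that case, which does not occur on $SU(1,1)$, a factor $U^{o(1)}$ remains between them. The proof gives no explicit constants.

\appendix
\section*{Appendix}

We complete the proof of Theorem~\ref{upperH}. Fix $\kappa\in(0,\beta)$, and choose $s$ with $e^{\lambda s}=k^{1-\kappa/2}$. Put $x=z_+(s)$ and $y=z_-(s)$, suppressing the index $k$. The operators $\Ad(e^{r(B_e+B_n)})$ preserve $\cC_\pm$ and grow at most polynomially in $|r|$. So $x\in\cC_+$ and $y\in\cC_-$. Their norms, and their distances from the boundaries of these cones, are all $k^{-\kappa/2+o(1)}$.

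\medskip
\emph{Choice of the frame.} By Lemma~\ref{cone}\,i), the group $e^{\R(x+y)}$ fixes a point of the symmetric space of $J$. It fixes only one, since two fixed points would give a nonzero hyperbolic element of $\mathfrak j$ commuting with $x+y$. So there is a unique $Y\in\mathfrak j\cap\mathfrak p$ with $\Ad(e^{-Y})(x+y)\in\mathfrak k$.

The automorphism of $\mathfrak j$ that equals $-1$ on $\g_\pm$ and $1$ on $[\g_-,\g_+]$ commutes with $\theta$ and reverses $x+y$. By uniqueness it fixes $Y$. Hence $\ad Y$ preserves $\g_\pm$, and
\[
\tilde x:=\Ad(e^{-Y})x=\theta\Ad(e^{-Y})y,\qquad \Ad(e^{2Y})\theta y=x .
\]
Thus $\Ad(e^{2Y})$ maps $[0,\theta y]_{\cC}\cap\g_+$ onto $[0,x]_{\cC}\cap\g_+$. Each of these sets contains a ball in $\g_+$ of radius $k^{-\kappa/2+o(1)}$, and is contained in another such ball. So $\Ad(e^{\pm2Y})$ have norm $k^{o(1)}$ on $\g_+$. The eigenvalues of $\ad Y$ on $\g_+$, and hence on $\mathfrak j$, are therefore $o(\log k)$. As $\mathfrak j$ is semisimple, $\|e^Y\|=k^{o(1)}$.

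In the frame $e^Y$, the two pulse pairs produce $e^{\tilde x}$ and $e^{\theta\tilde x}$ with error at most $k^{-\beta+o(1)}$.

\medskip
\emph{Choice of the subgroup.} The space $\g_+$, with the product $-[[a,\theta b],c]$, is a positive Jordan triple system. The spectral theorem for such systems~\cite{Loos} states that each nonzero element is a positive combination of orthogonal tripotents. In Lie algebra terms,
\[
\tilde x=\mu\xi,\qquad \xi=\sum_j\mu_je_j,\qquad 1=\mu_1\ge\mu_j>0,
\]
where $e_j\in\g_+$ and the $(e_j,d_j,-\theta e_j)$ are pairwise commuting triples. Triples of the form $(e,d,-\theta e)$ fall into finitely many $K$-orbits~\cite{CM}. So $\xi$ is bounded and $\mu=k^{-\kappa/2+o(1)}$. Also $e_j\in\cC$, because $\mu_je_j$ is the limit of $e^{-2t}\Ad(e^{td_j})\xi$.

Along the ultrafilter, the number of terms is constant. Let $\mathcal J$ be the set of indices with $1-\mu_j=O(k^{-b})$ for some $b>0$. For the other indices, $(1-\mu_j)^{-1}=k^{o(1)}$. Define $\xi'$ by replacing $\mu_j$ with $1$ for $j\in\mathcal J$, and put $E=-[\xi',\theta\xi']$. Then $\ad E$ multiplies $e_j$ by $2$ for $j\in\mathcal J$, and by $2\mu_j^2$ otherwise. Therefore
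\begin{equation}\label{interp}
e_*:=\sum_{j\in\mathcal J}e_j=\prod_{j\notin\mathcal J}\frac{\ad E-2\mu_j^2}{2-2\mu_j^2}\;\xi' .
\end{equation}
The element $e_*\in\cC$ belongs to a triple $(e_*,d_*,-\theta e_*)$. By (\ref{interp}), both $e_*$ and $\theta e_*$ are linear combinations, with coefficients of size at most $k^{o(1)}$, of boundedly many iterated brackets of $\xi'$ and $\theta\xi'$ of bounded depth.

\medskip
\emph{Synthesis.} Call a bounded sequence $Z$ in $\g$ \emph{available} if there are $b>0$ and $\kappa'<\kappa$ with the following property: uniformly for $0\le t\le1$, the element $e^{tZ}$ is reached in the frame with error $O(k^{-b})$ in time $O(k^{\kappa'-1})$.

Repeating a pulse pair $\lfloor t/\mu\rfloor$ times gives $e^{t\xi}$ with error at most $O(\mu)+k^{\kappa/2-\beta+o(1)}$, in time at most $k^{\kappa/2-1+o(1)}$. So $\xi$ is available, and likewise $\theta\xi$. Since $\xi'-\xi$ is bounded by a negative power of $k$, the sequences $\xi'$ and $\theta\xi'$ are available too.

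The following three rules hold. In each, take $n=\lceil k^\delta\rceil$, where $\delta>0$ is sufficiently small in terms of $b$ and $\kappa-\kappa'$.
\begin{enumerate}
\item Let $Z=\sum\gamma_iZ_i$ be bounded, where the finitely many $Z_i$ are available and $0\le\gamma_i\le k^{o(1)}$. Then $Z$ is available. Use $(\prod_ie^{t\gamma_iZ_i/n})^n$. The error is at most $k^{o(1)}/n+O(nk^{-b})$.
\item If $\pm Z$ and $\pm Z'$ are available, so are $\pm[Z,Z']$. Use $n^2$ group commutators with steps $\sqrt t/n$. The error is $O(1/n+n^2k^{-b})$.
\item If $Z\in\mathfrak k$ is available, so is $-Z$. By the pigeonhole principle, $e^{jtZ}$ is within $1/n$ of $I$ for some $1\le j=O(n^{\dim K})$. Use $(e^{tZ})^{j-1}$. The error is $O(1/n+jk^{-b})$.
\end{enumerate}
Each rule multiplies the time by at most a fixed power of $n$.

Rules 1 and 3 make $-(\xi'+\theta\xi')$ available, and hence also $-\xi'$ and $-\theta\xi'$. Rules 1 and 2, with (\ref{interp}), then make $\pm e_*$ and $\pm\theta e_*$ available.

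Multiply the frame by a suitable element of $K$, so that along the ultrafilter the triple of $e_*$ does not depend on $k$. Let $\Sigma$ be its subgroup. Each compact subset of $\Sigma$ consists of products of boundedly many factors $\exp(te_*)$ and $\exp(t\theta e_*)$ with $|t|\le1$. The Remark after Theorem~\ref{amp} now gives $(\ast)$ with $t_k=k^{\kappa-1}\log k$.

\begin{thebibliography}{99}

\bibitem{AC} A.~Agrachev and T.~Chambrion, ESAIM Control Optim. Calc. Var. {\bf 12}, 409 (2006).

\bibitem{WLZT} J.-W.~Wu, C.-W.~Li, J.~Zhang, and T.-J.~Tarn, \emph{Controllability of quantum systems on the Lie group $SU(1,1)$}, arXiv:0708.3147 (2007).

\bibitem{AKP} A.~Agrachev, B.~Kazandjian, and E.~Pozzoli, \emph{Good Lie brackets for classical and quantum harmonic oscillators}, arXiv:2503.11307 (2025).

\bibitem{JS} V.~Jurdjevic and H.~J.~Sussmann, J. Diff. Eqns. {\bf 12}, 313 (1972).

\bibitem{GSKB} M.~G.~Genoni, A.~Serafini, M.~S.~Kim, and D.~Burgarth, Phys. Rev. Lett. {\bf 108}, 150501 (2012).

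\bibitem{ABBCR} C.~Arenz, D.~I.~Bondar, D.~Burgarth, C.~Cormick, and H.~Rabitz, \emph{Amplification of quadratic Hamiltonians}, Quantum {\bf 4}, 271 (2020).

\bibitem{BP} K.~Beauchard and E.~Pozzoli, \emph{Small-time controllability of affine systems and quadratic Lie brackets}, arXiv:2611.02293 (2026).

\bibitem{SRL} D.~Stefanatos, J.~Ruths, and J.-S.~Li, Phys. Rev. A {\bf 82}, 063422 (2010).

\bibitem{HSRK} K.~H.~Hoffmann, P.~Salamon, Y.~Rezek, and R.~Kosloff, Europhys. Lett. {\bf 96}, 60015 (2011).

\bibitem{Seidman} T.~I.~Seidman, Math. Control Signals Systems {\bf 1}, 89 (1988).

\bibitem{SSM} A.~L.~dos Santos and L.~A.~B.~San Martin, arXiv:1104.5030 (2011).

\bibitem{JK} V.~Jurdjevic and I.~Kupka, Ann. Inst. Fourier {\bf 31}, no.~4, 151 (1981).

\bibitem{Margulis} G.~A.~Margulis, \emph{Discrete subgroups and ergodic theory}, in \emph{Number Theory, Trace Formulas and Discrete Groups} (Academic Press, 1989), pp.~377--398.

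\bibitem{BQ} Y.~Benoist and J.-F.~Quint, Ann. of Math. {\bf 174}, 1111 (2011).

\bibitem{Vinberg} E.~B.~Vinberg, Funct. Anal. Appl. {\bf 14}, 1 (1980).

\bibitem{Knapp} A.~W.~Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed. (Birkh\"auser, 2002).

\bibitem{CM} D.~H.~Collingwood and W.~M.~McGovern, \emph{Nilpotent Orbits in Semisimple Lie Algebras} (Van Nostrand Reinhold, 1993), Chap.~9.

\bibitem{Jurdjevic} V.~Jurdjevic, \emph{Geometric Control Theory} (Cambridge University Press, 1997).

\bibitem{Ionescu} T.~Ionescu, Linear Algebra Appl. {\bf 15}, 271 (1976).

\bibitem{Loos} O.~Loos, \emph{Bounded Symmetric Domains and Jordan Pairs} (University of California, Irvine, 1977), Secs.~3 and~11.

\end{thebibliography}
\end{document}
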